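# Fixed-Time Extremum Seeking in White Noise: A Necessary and Sufficient Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global fixed-time extremum seeking for static maps measured in white noise of intensity $\sigma$, where a deadline cannot be met by rescaling time. The costs are continuous, quasiconvex and radially unbounded. Their slope along rays from the minimizer is bounded below by a nondecreasing, 1-Lipschitz function $g$ of the suboptimality. Probing amplitude and switching rate are unrestricted. We prove that the shortest time in which suboptimality $\varepsilon$ can be guaranteed with probability $1-\delta\ge1/2$, from every initial point and for every such cost, is $\sigma^2\int_\varepsilon^\infty g(\ell)^{-3}d\ell$, up to a factor polynomial in the dimension and in $\log(1/\delta)$. Fixed-time convergence is therefore possible exactly when this integral converges. For all radially unbounded convex costs, one sampled-data controller attains accuracy of order $\sigma/\sqrt T$ at a prescribed time $T$. Its bound does not depend, even logarithmically, on the initial condition or the Hessian. For costs that grow like a power of $\log|z|$, the critical power is $3/2$.

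## 1. Introduction

Extremum seeking (ES) minimizes a cost that can be measured but whose formula is unknown. Much of its recent theory concerns how long this takes. The Newton-based scheme of Ghaffari et al. (2012) makes the local exponential rate independent of the Hessian. Building on fixed-time stability (Polyakov, 2012; Garg and Panagou, 2021), Poveda and Krstić (2020, 2021) asked for a convergence time that the user sets in advance and that depends on neither the initial condition nor the Hessian. Their Newton-like controller achieves this locally, up to a small residual error, with time scales tuned to the cost. Yilmaz et al. (2024) remove the residual error, again locally. Abdelgalil and Poveda (2024) obtain global practical stability, without a deadline. These guarantees assume exact measurements.

A static map that is measured exactly has no time scale of its own, so any controller can simply be run faster. Under white noise, running a controller $k$ times faster is equivalent to multiplying the noise variance by $k$. Measurement time becomes a resource, and it is not clear that a bounded amount of it can serve an unbounded set of initial conditions. Noise is a known weakness of designs with a prescribed deadline (Aldana-López et al., 2023), and Abdel Aal et al. (2026) leave it open in their account of the limits of such designs.

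The closest results come from noisy zeroth-order optimization. Rates of order $1/\sqrt T$, up to logarithms and powers of the dimension, are known for convex costs on a given bounded set, with a bounded range or Lipschitz constant (Nemirovski and Yudin, 1983; Agarwal et al., 2013; Carpentier, 2024; Fokkema et al., 2024). This order is optimal (Shamir, 2013), and Carpentier et al. (2026) removed the logarithms in one dimension. Bachoc et al. (2022), working on a bounded interval with deterministic error bars, showed that the Lipschitz constant drops out when the measurement budget is infinitely divisible. None of these bounds is uniform over all convex costs on $\mathbb R^n$.

In this paper we determine when global fixed-time ES survives white noise, and how long it takes. We consider quasiconvex, radially unbounded costs with $\nabla\phi(z)^\top(z-z^*)\ge g(\phi(z)-\phi^*)$, where $g$ is nondecreasing and 1-Lipschitz, and we allow arbitrarily large and fast probing. Up to a factor that depends only on the dimension and the confidence level, the optimal settling time is the time that

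$$\dot V=-g(V)^3/\sigma^2$$

takes to descend from $+\infty$ to the required accuracy. For convex costs the law is $\dot V=-V^3/\sigma^2$. The lower bound holds even if the shape of the cost is known and only its location is not. So ignorance of the shape, including the Hessian, costs at most that factor. The factor is polynomial in the dimension, but its degree is much higher than in the best results for bounded sets. To our knowledge, this is the first global fixed-time guarantee for ES in white noise, and the first necessary and sufficient condition for one.

Section 2 formulates the problem. Section 3 describes the controller, states the results and proves them. Section 4 contains examples, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\mathbb B$ for the closed unit ball, $e_i$ for the coordinate vectors, and $t_+=\max\{t,0\}$. A function is quasiconvex if its sublevel sets are convex.

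We use two facts about a convex body $P\subset\mathbb R^n$ whose uniform distribution has mean $c$ and covariance $\Sigma$. First, every closed half-space with $c$ on its boundary contains at least a fraction $1/e$ of the volume of $P$ (Grünbaum, 1960). Second (Kannan et al., 1995, Thm. 4.1),

$$c+A\mathbb B\subset P\subset c+nA\mathbb B,\qquad A:=\big(\tfrac{n+2}{n}\Sigma\big)^{1/2}.\tag{1}$$

### 2.2 Problem Statement

The input $z_t\in\mathbb R^n$ of an unknown cost $\phi$ produces the output

$$dY_t=\phi(z_t)\,dt+\sigma\,dW_t,\tag{2}$$

where $W$ is a standard Brownian motion and $\sigma>0$ is known. A *controller* specifies $z_t$ as a progressively measurable functional of $Y$ and of an independent random seed. For each cost under consideration, we require that the closed loop have a weak solution with $z$ almost surely bounded on bounded intervals. This covers dither-based, hybrid and sampled-data schemes.

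A *gauge* is a nondecreasing, 1-Lipschitz function $g:[0,\infty)\to[0,\infty)$ that vanishes at $0$ and only there. The class $\mathcal F_g$ consists of the costs that satisfy the following assumption.

**Assumption 1.** The cost $\phi$ is continuous, quasiconvex and radially unbounded, with minimum value $\phi^*$. It has a minimizer $z^*$ such that, for every $z$, the function $f(r)=\phi(z^*+r(z-z^*))-\phi^*$ satisfies $rf'(r)\ge g(f(r))$ for almost every $r>0$. □

The class is invariant under invertible affine changes of $z$ and under adding constants. Since $g(\ell)\le\ell$, it contains every radially unbounded convex function. In particular, it contains every cost admitted by Poveda and Krstić (2020).

**Definition 2.** The *optimal settling time* $T_g(\varepsilon,\delta)\in[0,\infty]$ is the infimum of the $T$ for which a single controller achieves

$$\mathbb P\big(\phi(z_t)-\phi^*\le\varepsilon\ \text{ for all }t\ge T\big)\ge1-\delta\qquad\text{for every }\phi\in\mathcal F_g.$$

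□

By translation invariance, this includes uniformity in the initial condition.

Given $g$ and $\varepsilon>0$, define

$$H'=g(H),\quad H(1)=\varepsilon,\qquad s:=H',\qquad u(z):=H^{-1}(\phi(z)-\phi^*).$$

Here $H$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$, and we set $H^{-1}(0)=-\infty$ and $s(-\infty)=0$. We call $u(z)$ the *level* of $z$. For $v\ge0$,

$$s(y)\le s(y+v)\le e^vs(y),\qquad u\big(z^*+e^{-v}(z-z^*)\big)\le u(z)-v.\tag{3}$$

The first pair of inequalities follows from $0\le s'\le s$ almost everywhere. For the last one, $f$ is nondecreasing by quasiconvexity, and $(H^{-1}\circ f)'\ge1/r$ almost everywhere on $\{f>0\}$. Finally, put

$$I_g(\varepsilon):=\int_\varepsilon^\infty\frac{d\ell}{g(\ell)^3}=\int_1^\infty\frac{dy}{s(y)^2}.$$

## 3. Extremum Seeking with Fixed-Time Convergence in White Noise

### 3.1 Extremum Seeking Architecture

The controller is of sampled-data type, as in Teel and Popović (2001). A *reading* with dwell time $\tau$ holds the input at a point $z$ for time $\tau$ and divides the increment of $Y$ by $\tau$. Given the past, its law is $\mathcal N(\phi(z),\sigma^2/\tau)$.

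The following constants depend only on $n$ and $\delta\in(0,1/2]$:

$$
\begin{gathered}
N=2n(n+1),\quad \gamma=\frac1{12N},\quad D=\log(8n^2),\\
a=\frac1{16n},\quad \beta=\frac1{16n^{5/2}},\quad r_0=\frac a{\sqrt n}=n\beta,\quad \omega=\frac{r_0\beta^2}{24},\\
L=\Big\lceil\frac{2\log(4\sqrt n)}{\log(1+\beta^2)}\Big\rceil,\quad Q=2n(L+1),\quad \Gamma=\frac{16(L+1)}{\beta},\\
K=\big\lceil24n(\log(n/\omega)+D+2)\big\rceil,\quad \vartheta=\frac1{600NDK},\quad \Lambda=\log\frac{12Q}{\vartheta\delta}.
\end{gathered}
$$

Set $C=4KQ\Lambda\Gamma^2$, so that $C=O\big(n^{22}\log^4(2n)\log(2n/\delta)\big)$.

**State.** The state is a convex, radially unbounded function $U:\mathbb R^n\to\mathbb R$ with $\min U=1$. Large values mark points that the data disfavor. The *search region* is $P=\{U\le2\}$. With $c,A$ as in (1), we identify a point $z$ with its coordinates $w=A^{-1}(z-c)$.

**One step.** A step has a dwell time and a tolerance $\eta$. Ties and bases are chosen by fixed measurable rules.

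1. Read the $2n$ points $w=\pm ae_i$. Let $p$ be the one with the largest reading.
2. While $|p|>r_0/4$, choose an orthonormal basis $v_1,\dots,v_{n-1}$ of $p^\perp$ and read the *base points*
$$\frac{p+\beta|p|v}{1+\beta^2},\qquad v\in\{0,\pm v_1,\dots,\pm v_{n-1}\}.$$
If all these readings lie more than $3\eta$ below the reading of $p$, leave the loop and declare a *cut*. Otherwise replace $p$ by the base point with the largest reading, and keep that reading.
3. If the loop ends without a cut, declare the step *flat*. In either case, return $p$ and its reading.
4. Put $\lambda(z)=4n\,p^\top w/|p|$ after a cut, and $\lambda=0$ after a flat step. Update the state by
$$V=\max\{U,e^\gamma,\lambda\},\qquad m=\min V,\qquad U^+=V/m.\tag{4}$$

Each replacement shrinks $|p|$ by a factor of at least $\sqrt{1+\beta^2}$. So there are at most $L$ rounds and at most $Q$ readings. The step is *accurate* if every one of its readings has error at most $\eta$.

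**Schedule.** The user supplies an initial point $x_0$ and a summable sequence $\tau_0\ge\tau_1\ge\dots>0$. Let $\eta_j=\sigma\sqrt{2\Lambda/\tau_j}$. Summability implies $\liminf_j\tau_j\,j\log j=0$. We can therefore fix integers $3\le J_1<J_2<\cdots$ with

$$72N\,\tau_{J_i}J_i\log J_i\le2^{-i}K\tau_0.\tag{5}$$

**Search phase.** For $J=J_1,J_2,\dots$, make the following attempt. Reset $U(z)=1+|z-x_0|$. Run up to $72NJ$ steps with tolerance $\eta_J$ and dwell time $\tau_J\log J$. End the search phase after the first flat step at whose start

$$\rho:=1+|c-x_0|+2n\|A\|<e^{\gamma k},\tag{6}$$

where $k$ is the number of earlier steps in the current attempt.

**Descent phase.** Keep the state $U$ and the last value of $J$. For $j=J-1,\dots,0$, run a block of $K$ steps with tolerance $\eta_j$ and dwell time $\tau_j$. Among the $K$ points returned in block $0$, select the one with the smallest reading. Hold the input there from then on.

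**Remark 3.** The probing loop is a variant of the pyramid construction of Nemirovski and Yudin (1983), also used by Agarwal et al. (2013). Cutting near the centroid goes back to Levin (1965) and Newman (1965). Penalizing points instead of discarding them is in the spirit of noisy bisection (Burnashev and Zigangirov, 1974), and the floor $e^\gamma$ resembles the forgetting of Herbster and Warmuth (1998).

Here the floor has two uses. It erases the initial guess, so no bound on $z^*$ is needed. It also erases wrong cuts, so the failure probability of a descent step need not decrease with the number of steps. The second property gives the exact integral criterion. The matrix $AA^\top$ takes the place of the inverse Hessian estimate of Newton-based ES. □

### 3.2 Main Results

**Theorem 4.** For every dimension $n$, gauge $g$, accuracy $\varepsilon>0$ and $\delta\in(0,1/2]$,

$$10^{-9}\,\sigma^2I_g(\varepsilon)\ \le\ T_g(\varepsilon,\delta)\ \le\ e^4C\,\sigma^2I_g(\varepsilon).$$

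In particular, $T_g(\varepsilon,\delta)$ is finite if and only if $\int_1^\infty g(\ell)^{-3}d\ell<\infty$. □

The upper bound comes from the following guarantee for the controller of Section 3.1.

**Theorem 5.** Let $\phi\in\mathcal F_g$, $\varepsilon>0$ and $x_0\in\mathbb R^n$, and suppose that

$$\tau_j\ge\frac{2\Lambda\Gamma^2\sigma^2}{s(j)^2}\qquad\text{for all }j\ge0.\tag{7}$$

Almost surely, the controller takes finitely many readings and finishes by time $T^*=2KQ\sum_j\tau_j$. With probability at least $1-\delta$, we have $\phi(z_t)-\phi^*\le\varepsilon$ for all $t\ge T^*$. □

The controller uses $g$ and $\varepsilon$ only through the schedule. A schedule can also be chosen without them.

**Corollary 6.** Given a deadline $T>0$, let

$$\tau_j=\frac{T}{6KQ\,(j+2)\log^2(j+2)}.$$

The resulting controller depends only on $(n,\sigma,\delta,T)$ and its starting point. For every starting point and every radially unbounded convex $\phi$, with probability at least $1-\delta$,

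$$\phi(z_t)-\phi^*\le5\sigma\sqrt{C/T}\qquad\text{for all }t\ge T.$$

More generally, the same controller achieves accuracy $\varepsilon$ by time $T$ on $\mathcal F_g$, with that probability, whenever

$$T\ge3C\sigma^2\sup_{j\ge0}\frac{(j+2)\log^2(j+2)}{s(j)^2}.\tag{8}$$

□

The lower bound needs only translates of one cost. Define

$$h(r)=H(1+\log r),\quad h(0)=0,\qquad \phi_\theta(z)=h(|z-\theta e_1|).$$

These costs belong to $\mathcal F_g$, with equality in the slope condition.

**Theorem 7.** Let $R\ge16$ be a power of two. Suppose that a controller achieves $\phi_\theta(z_T)\le\varepsilon$ with probability at least $1/2$ for every $\theta\in[0,R]$. Then

$$T\ge10^{-9}\,\sigma^2\int_\varepsilon^{h(R)}\frac{d\ell}{g(\ell)^3}.$$

□

Two features of Corollary 6 cannot be removed. The accuracy must be measured in cost rather than distance, and the transient probes must be allowed to be large.

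**Proposition 8.**

(a) Let $\delta\le1/4$. The optimal time to guarantee $|z_t-z^*|\le\nu$ with probability $1-\delta$, over all $\kappa$-strongly convex costs, lies between $\sigma^2/(256\kappa^2\nu^4)$ and $2e^4C\sigma^2/(\kappa^2\nu^4)$. The lower bound already holds for smooth costs.

(b) Suppose that a controller achieves accuracy $\varepsilon$ at time $T$ with probability at least $1/2$ for every positive definite quadratic. Then $\mathbb E\int_0^T(\phi(z_t)-\phi^*)^2dt$ is unbounded over the quadratics with $\phi(x_0)-\phi^*=4\varepsilon$. □

### 3.3 Proof of the Upper Bounds

Let $\bar z$ minimize $U$. By convexity, $\{U\le y\}\subset\bar z+\max\{1,y-1\}(P-\bar z)$. Together with (1), this gives

$$|w|\le2n\,U(z),\qquad \operatorname{vol}\{U\le y\}\le y^n\operatorname{vol}P\quad(y\ge1).\tag{9}$$

We attach a polytope $S$ to each step. After a cut, $S$ is the convex hull of $p$ and its base points. After a flat step, $S=\operatorname{conv}\{\pm ae_i\}$. Write $u_S=\max_Su$.

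**Lemma 9.** The set $S$ lies in $P$. It contains the returned point $p$ and a ball of radius $\omega$ in the coordinates $w$. If the step is accurate, the following hold.

(a) After a cut, $\max_S\phi=\phi(p)>\phi^*+\eta$, and $\lambda(z)\le U(z)$ whenever $\phi(z)<\phi(p)$.

(b) After a flat step with $z^*\in P$, we have $s(u_S)<\Gamma\eta$.

*Proof.* All probed points have $|w|\le a$, so $S\subset P$. After a flat step, $S$ contains $r_0\mathbb B$, and hence $p$.

After a cut, put $d=p/|p|$. Then $S$ is a pyramid with apex $p$ and height

$$\chi=\frac{|p|\beta^2}{1+\beta^2}\ge\frac{r_0\beta^2}{8}.$$

Its base is a cross-polytope of radius $\chi/\beta$, centered at $p-\chi d$ and orthogonal to $d$. The base contains the concentric $(n-1)$-dimensional ball of radius $\chi/(\beta\sqrt n)\ge\chi$. Hence $S$ contains a ball of radius $\chi/3\ge\omega$.

(a) Accuracy gives $\phi<\phi(p)-\eta$ at the base points. By quasiconvexity this holds on the whole base, and the first claim follows.

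Now let $\phi(z)<\phi(p)$, and suppose that $t:=d^\top(w-p)>\beta\sqrt n\,|w-p|$. The point $q=p-(\chi/t)(w-p)$ lies in the hyperplane of the base, within $\chi/(\beta\sqrt n)$ of its center. So $q$ belongs to the base. Since $p$ lies between $w$ and $q$, this contradicts quasiconvexity. Therefore

$$d^\top w\le|p|+\frac{|w|+|p|}{16n^2}\le\frac1{8n}+\frac{|w|}{16n^2}.$$

By (9), $\lambda(z)\le\frac12+\frac12U(z)\le U(z)$.

(b) We may assume $u_S>-\infty$. The maximum of $\phi$ on $S$ is attained at a vertex. The reading of $p$ drops by at most $3\eta$ per round. Thus the final $p$ satisfies

$$\phi(p)\ge\max_S\phi-(3L+2)\eta.$$

The coordinates $w^*$ of $z^*$ satisfy $|w^*|\le n$. So $p'=p+\frac\beta4(p-w^*)$ has norm at most $r_0/4+\beta(n+1)/4\le r_0$, and lies in $S$. Applying (3) to $p'$ gives $u(p)\le u_S-v$, where $v=\log(1+\beta/4)$. Hence

$$(3L+2)\eta\ \ge\ H(u_S)-H(u_S-v)\ \ge\ s(u_S)(1-e^{-v})=s(u_S)\frac{\beta}{4+\beta}.$$

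This implies $s(u_S)<\Gamma\eta$. ∎

We measure progress by

$$X=\log U(z^*)\ge0,\qquad \Psi=\log\operatorname{vol}P+NX.$$

**Lemma 10.** Every step satisfies $\log U^+(z)\le\log U(z)+D$ for all $z$. If the step is accurate, and is either flat or a cut with $\phi(z)<\phi(p)$, then

$$\log U^+(z)\le(\log U(z)-\gamma)_+.\tag{10}$$

In particular, (10) holds at $z^*$ in every accurate step. Moreover,

$$\Psi^+-\Psi\le\begin{cases}-1/12&\text{for an accurate cut,}\\ \phantom{-}1/12&\text{for an accurate flat step,}\\ \phantom{-}ND&\text{for an inaccurate step.}\end{cases}\tag{11}$$

*Proof.* By (9), $V\le8n^2U$. Under the hypothesis of (10), Lemma 9(a) gives $V(z)=\max\{U(z),e^\gamma\}$. Since $m\ge e^\gamma$, both pointwise bounds follow.

Let $\bar w$ be the coordinates of $\bar z$. By (1), the point $-\bar w/n$ lies in $P$. The center $c$ is a convex combination of $\bar w$ and $-\bar w/n$, with weights $\frac1{n+1}$ and $\frac n{n+1}$. So $U(c)\le2-\frac1{n+1}$. Since $\lambda(c)=0$ and $e^\gamma<3/2$, also $m\le2-\frac1{n+1}$.

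By convexity, $P^+=\{V\le2m\}$ lies in the dilate of $\{V\le2\}$ about a minimizer of $V$, with ratio

$$\frac m{2-m}\le1+2(n+1)(m-1)\le m^{2(n+1)}.$$

Thus $\operatorname{vol}P^+\le m^N\operatorname{vol}\{V\le2\}$.

After a flat step, $\{V\le2\}=P$. After a cut, $\{V\le2\}=P\cap\{d^\top w\le\frac1{2n}\}$, where $d=p/|p|$. The homothety with center $w=d\in P$ and ratio $1-\frac1{2n}$ maps $P\cap\{d^\top w\ge0\}$ into $P\cap\{d^\top w\ge\frac1{2n}\}$. By Grünbaum's inequality, the cut removes at least a fraction $(1-\frac1{2n})^n/e\ge1/(2e)>1/6$ of the volume.

The terms $N\log m$ cancel in $\Psi^+$, which leaves

$$\Psi^+-\Psi\le N\log\frac{V(z^*)}{U(z^*)}-\tfrac16\mathbf 1_{\rm cut}.$$

The ratio is at most $e^\gamma$ in an accurate step and at most $e^D$ always. Since $N\gamma=1/12$, this proves (11). ∎

From now on assume (7), which is equivalent to $\Gamma\eta_j\le s(j)$ for all $j$.

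**Lemma 11.** Consider an attempt with parameter $J$ in which all steps are accurate.

(a) If the attempt ends the search, then its last step starts with $X=0$ and has $u_S<J$.

(b) If $J$ exceeds a bound that depends on $\phi$, $x_0$ and the design data, then the attempt ends the search.

*Proof.* After $k$ steps, (10) gives

$$U(z^*)\le\max\{1,\ e^{-\gamma k}(1+|z^*-x_0|)\}.\tag{12}$$

(a) By (9), $1+|z^*-x_0|\le\rho\,U(z^*)$. With (6) and (12), this forces $U(z^*)=1$. Lemma 9(b) then gives $s(u_S)<s(J)$, so $u_S<J$.

(b) Put $k_1=2J/\gamma=24NJ$, and suppose that the attempt runs all its $3k_1$ steps without ending the search. For large $J$, (12) gives $X=0$ whenever $k\ge k_1$.

A flat step with $k\ge k_1$ would have $u_S<J$. By (3), $S$ would then lie in $z^*+e^J(\{u\le0\}-z^*)$, and $\{u\le0\}$ is a fixed bounded set. Since $S\supset c+r_0A\mathbb B$, we would have $\rho=O(e^J)$. For large $J$ this is less than $e^{2J}\le e^{\gamma k}$, so the search would end.

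Hence the last $2k_1$ steps are all cuts. By (11), the final value of $\log\operatorname{vol}P$ is at most $\Psi_{\rm init}-k_1/12$, where $\Psi_{\rm init}$ does not depend on $J$.

On the other hand, $Z=\{\phi\le\phi^*+\eta_0\}$ is compact and has positive volume. Since $\eta_J\ge\eta_0$, Lemma 9(a) shows that (10) applies on $Z$ at every step. For large $J$, the final $P$ therefore contains $Z$. The two volume bounds are incompatible as $J\to\infty$. ∎

For the descent we number the steps backward. The descent steps are $l=JK,\dots,1$, and the last search step is $l=JK+1$. Step $l$ has tolerance $\eta_{j(l)}$, where $j(l)=\lfloor(l-1)/K\rfloor$. A subscript $l$ denotes values at the start of step $l$, and the subscript $0$ denotes final values. Let $E_l$ be the number of inaccurate steps among $1,\dots,l$.

**Lemma 12.** Suppose that all search steps are accurate and that $E_l\le\vartheta l$ for all $l$. Then the selected point $x$ satisfies $\phi(x)-\phi^*\le\varepsilon$.

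*Proof.* Call step $l$ *anchored* if it is accurate and its polytope has $u_S\le j(l)$. By Lemma 11(a), step $JK+1$ is anchored and $X_{JK+1}=0$. Let $l$ be the smallest anchored index, and let $S$ be its polytope. We show that $l\le K$ by bounding $\operatorname{vol}P_0$ from both sides.

*The effect of earlier errors.* Let $l'\ge l$ be the smallest index with $X_{l'}=0$. Among steps $l',\dots,l+1$, each accurate step lowers $X$ by at least $\gamma$, and each inaccurate step raises it by at most $D$. Since $2D\vartheta\le\gamma$,

$$X_l\le(D+\gamma)E_{l'}-\gamma(l'-l)\le2D\vartheta l'-\gamma(l'-l)\le2D\vartheta l.\tag{13}$$

*Upper bound on the final volume.* Let $F$ be the number of accurate flat steps with index below $l$. None of them is anchored, so by Lemma 9(b) each starts with $z^*\notin P$. Each therefore starts with $X>\log2$ and lowers $X$ by at least $\gamma$. As $X\ge0$,

$$F\le(X_l+DE_l)/\gamma\le36ND\vartheta l.$$

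Steps $l,\dots,1$ include at most $F+1$ accurate flat steps. Summing (11) and using (13),

$$\begin{aligned}\log\operatorname{vol}P_0\le\Psi_0&\le\log\operatorname{vol}P_l+NX_l-\frac l{12}+\frac{F+1}6+\Big(ND+\frac1{12}\Big)E_l\\&\le\log\operatorname{vol}P_l-\frac l{12}+10ND\vartheta l+\frac16.\end{aligned}\tag{14}$$

*Lower bound on the final volume.* Let $B=z^*+e^{-j(l)}(S-z^*)$. By (3), $u\le0$ on $B$. By Lemma 9 and (1),

$$\operatorname{vol}B\ge e^{-nl/K}(\omega/n)^n\operatorname{vol}P_l.$$

Since $S\subset P_l$, convexity gives $\log U_l\le X_l+1$ on $B$.

An accurate cut with index below $l$ is not anchored, so its apex has positive level. Thus (10) applies on $B$ at every accurate step with index below $l$. Only step $l$ and the inaccurate steps can raise $\log U$ on $B$, each by at most $D$. So $\log U_0\le1+D+3D\vartheta l$ on $B$. By (9),

$$\log\operatorname{vol}P_0\ge\log\operatorname{vol}P_l-\frac{nl}K-n\log\frac n\omega-n(1+D+3D\vartheta l).\tag{15}$$

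*Conclusion.* Comparing (14) with (15), and using $3n\le N$, we get

$$\frac l{12}\le\Big(11ND\vartheta+\frac nK\Big)l+n\Big(\log\frac n\omega+D+2\Big).$$

Both $11ND\vartheta$ and $n/K$ are at most $1/48$. Hence $l\le K$, and some point returned in block $0$ has level at most $0$.

Since $E_K\le\vartheta K<1$, all steps of block $0$ are accurate. Therefore

$$\phi(x)-\phi^*\le H(0)+2\eta_0\le H(0)+s(0)\le H(1)=\varepsilon.$$

∎

**Proof of Theorem 5.** By (5), the search takes time at most $KQ\tau_0$. The descent takes time at most $KQ\sum_j\tau_j$. The total is at most $T^*$.

A reading in the attempt with parameter $J$ has error above $\eta_J$ with conditional probability at most $2J^{-\Lambda}$. So this attempt contains an inaccurate step with probability at most $144NQJ^{1-\Lambda}$. This tends to zero, and Lemma 11(b) shows that the search ends almost surely. Since $\Lambda\ge3$, the probability that any search step is inaccurate is at most

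$$144NQ\,e^{3-\Lambda}\sum_{J\ge3}J^{-2}\le1200NQe^{-\Lambda}\le\frac{Qe^{-\Lambda}}{\vartheta}=\frac\delta{12}.$$

Now condition on the search phase. Given its past, each descent step is inaccurate with probability at most $q=2Qe^{-\Lambda}=\vartheta\delta/6$. If $E_l>\vartheta l$ for some $l$, then for some $k\ge1$ there are $k$ inaccurate steps with indices at most $k/\vartheta$. This has probability at most

$$\sum_{k\ge1}\binom{\lfloor k/\vartheta\rfloor}{k}q^k\le\sum_{k\ge1}\Big(\frac{e\delta}6\Big)^k\le\frac{e\delta}3\le\frac{11\delta}{12}.$$

Outside these two events, Lemma 12 applies. ∎

**Proof of the upper bound in Theorem 4.** Assume $I_g(\varepsilon)<\infty$ and take equality in (7). By (3), the schedule is nonincreasing and

$$\sum_{j\ge0}s(j)^{-2}\le e^4\sum_{j\ge0}s(j+2)^{-2}\le e^4I_g(\varepsilon).$$

Hence $T^*\le e^4C\sigma^2I_g(\varepsilon)$. ∎

**Proof of Corollary 6.** We have $\sum_{j\ge0}1/((j+2)\log^2(j+2))<3$, so $T^*\le T$. For this schedule, (7) is the same as (8). For convex costs take $g(\ell)=\ell$. Then $s(j)=\varepsilon e^{j-1}$, and the supremum in (8) is less than $8/\varepsilon^2$. So (8) holds with $\varepsilon=5\sigma\sqrt{C/T}$. ∎

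### 3.4 Proof of the Lower Bounds

We use standard consequences of Girsanov's theorem (Liptser and Shiryaev, 2001, Ch. 7). Since $z$ is bounded on $[0,T]$, the closed loop has a unique law there. If two costs differ by a bounded function, a solution for one yields a solution for the other. Their laws, restricted to the observations up to a stopping time $\bar t\le T$, satisfy

$$\mathrm{KL}(\mathbb P_\phi\,\|\,\mathbb P_{\tilde\phi})=\frac1{2\sigma^2}\,\mathbb E_\phi\int_0^{\bar t}(\phi-\tilde\phi)^2(z_t)\,dt.\tag{16}$$

Formula (16) also holds, whenever its right side is finite, with $\tilde\phi=0$ and $\mathbb P_0$ the law under which $Y$ is pure noise. Pinsker's inequality bounds the total variation distance by $\sqrt{\mathrm{KL}/2}$.

**Proof of Theorem 7.** By (3), $h'(r)$ is nonincreasing and $rh'(r)$ is nondecreasing. Success means $|z_T-\theta e_1|\le1$. Draw $\theta$ uniformly from $[0,R]$, and write $r_t=|z_t-\theta e_1|$.

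*Step 1: every scale requires measurement time.* We claim that, for each power of two $\rho\in[16,R]$,

$$\mathbb E\int_0^T\rho^2h'(r_t)^2\,\mathbf 1\{r_t\ge\rho/4\}\,dt\ \ge\ \frac{\sigma^2}{7680}.\tag{17}$$

Divide $[0,R]$ into intervals of length $\rho$. It suffices to prove (17) with $\theta$ uniform on one of them. Let $\theta_0$ be its midpoint, and let $\langle\cdot\rangle$ denote the average over it. Define

$$r=|z-\theta e_1|,\qquad \bar r(z)=\max\{|z-\theta_0e_1|,\rho\},\qquad \bar\phi=h(\bar r).$$

Since $|r-\bar r|\le\rho$ and $h$ is concave, $|\phi_\theta-\bar\phi|\le h(\rho)$. So the closed loop for $\bar\phi$ has a law $\bar{\mathbb P}$, which does not depend on $\theta$. For every $z$,

$$\big\langle(\phi_\theta(z)-\bar\phi(z))^2\big\rangle\le5\rho^2h'(\bar r)^2.\tag{18}$$

To see this, suppose first that $|z-\theta_0e_1|\ge\rho$. Then $|h(r)-h(\bar r)|\le\frac\rho2h'(\bar r/2)\le\rho h'(\bar r)$.

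Otherwise $\bar r=\rho$ and $r\le3\rho/2$. The difference is then at most $\rho h'(\rho)/2$ when $r\ge\rho$, and at most $\rho h'(\rho)\log(\rho/r)$ when $r<\rho$. Since $r\ge|e_1^\top z-\theta|$, we have $\langle(\log(\rho/r))_+^2\rangle\le2\int_0^1\log^2t\,dt=4$. This proves (18).

Introduce the clock

$$G_t=\frac{320}{\sigma^2}\int_0^t\rho^2h'(\bar r(z_v))^2\,dv.$$

Let $\bar t$ be the first time at which $G_t=1$, or $T$ if that is earlier. Let $\Delta_\theta$ be the total variation distance between $\bar{\mathbb P}$ and $\mathbb P_\theta$ up to time $\bar t$. By (16) and (18), the average relative entropy is at most $1/128$. The inequalities of Pinsker and Jensen give $\langle\Delta_\theta\rangle\le1/16$.

Let $\mathcal E=\{G_{\bar t}=1\}$, and let $\mathcal S_\theta$ be the success event. Outside $\mathcal E$ we have $\bar t=T$, so $\mathcal E\cup\mathcal S_\theta$ is determined by time $\bar t$. Consequently

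$$\tfrac12\le\big\langle\mathbb P_\theta(\mathcal E\cup\mathcal S_\theta)\big\rangle\le\bar{\mathbb P}(\mathcal E)+\frac2\rho+\frac1{16},$$

and $\bar{\mathbb P}(\mathcal E)\ge5/16$.

Now let $Z_\theta=\int_0^{\bar t}\mathbf 1\{r_t\ge\rho/4\}\,dG_t\in[0,1]$. For each $z$, at least half of the values of $\theta$ give $r\ge\rho/4$. Thus $\langle\bar{\mathbb E}Z_\theta\rangle\ge5/32$, and so $\langle\mathbb E_\theta Z_\theta\rangle\ge3/32$.

Finally, $r\le3\bar r/2$ implies $h'(\bar r)\le\frac32h'(r)$. The left side of (17) is therefore at least $\frac49\cdot\frac3{32}\cdot\frac{\sigma^2}{320}=\frac{\sigma^2}{7680}$.

*Step 2: the scales add.* Write $R=2^M$ and $b_j=2^jh'(2^j)$. Let $\mathcal J$ consist of $4$ and of those $j\in\{5,\dots,M\}$ with $b_j^2\le2b_{j-1}^2$. At each omitted index, $b_j^{-2}$ is less than half of its predecessor. Hence

$$\sum_{j=4}^Mb_j^{-2}\le2\sum_{j\in\mathcal J}b_j^{-2}.$$

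From one element of $\mathcal J$ to the next, $h'(2^j)^2$ decreases by a factor of at least two. Also $h'(r)\le4h'(2^j)$ whenever $2^j\le4r$. So, for every $r>0$,

$$\sum_{j\in\mathcal J,\ 2^j\le4r}\frac{h'(r)^2}{h'(2^j)^2}\le32.$$

Take $\rho=2^j$ in (17), divide by $b_j^2$, and sum over $\mathcal J$. This yields

$$32\,T\ge\frac{\sigma^2}{7680}\sum_{j\in\mathcal J}b_j^{-2}.$$

Since $g(h(r))=rh'(r)$ and $b_j\ge2^{j-4}b_4$ for $j\le4$,

$$\int_\varepsilon^{h(R)}\frac{d\ell}{g(\ell)^3}=\int_1^R\frac{dr}{r\,(rh'(r))^2}\le\sum_{j=0}^Mb_j^{-2}\le341\sum_{j=4}^Mb_j^{-2}.$$

The theorem follows because $32\cdot7680\cdot2\cdot341<10^9$. ∎

Letting $R\to\infty$ gives the lower bound in Theorem 4, whose proof is now complete.

**Proof of Proposition 8.** (a) For the upper bound, apply Theorem 4 with $g(\ell)=\ell$ and $\varepsilon=\kappa\nu^2/2$. For the lower bound, take

$$\phi_\pm(z)=\tfrac\kappa2|z|^2+4\kappa\nu\sqrt{\nu^2+(e_1^\top z\mp2\nu)^2}.$$

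The derivative of $\phi_+$ along $e_1$ is negative at $\nu e_1$. By symmetry, the two minimizers are more than $2\nu$ apart. The success events are thus disjoint, and the two laws have total variation distance at least $1/2$. Since $|\phi_+-\phi_-|\le16\kappa\nu^2$, (16) and Pinsker's inequality give $128\kappa^2\nu^4T/\sigma^2\ge1/2$.

(b) Take $\phi_i(z)=4\varepsilon\,16^{-i}|z-x_0-4^ie_1|^2$. The sets $\{\phi_i\le\varepsilon\}$ are disjoint. So the success events $\mathcal S_i$ satisfy $\mathbb P_0(\mathcal S_i)\to0$, while $\mathbb P_{\phi_i}(\mathcal S_i)\ge1/2$. Hence $\mathrm{KL}(\mathbb P_{\phi_i}\|\mathbb P_0)\to\infty$, and (16) gives the claim. ∎

**Remark 13.** The results concern measurement time for static maps. Computation time, including that of the centroids, is not counted. The point $x_0$ is arbitrary, but the memory of the controller is initialized as described. Its dwell times have no lower bound that is uniform over the costs. Jumps of the input are inessential: they can be replaced by ramps whose measurements are ignored, which at most triples $T^*$. □

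## 4. Examples

**Convex costs.** For $g(\ell)=\ell$ we have $I_g(\varepsilon)=1/(2\varepsilon^2)$. At fixed $n$ and $\delta$, the optimal settling time is of order $\sigma^2/\varepsilon^2$. The bound of Corollary 6 is the same for the quadratic simulated by Poveda and Krstić (2020), for any translate or linear distortion of it, and for $|z|$, $|z|^4$ and $e^{|z|^2}$.

**The critical growth.** Let $g(\ell)=\min\{\ell,\ell^p\}$ with $0\le p<1$, and take $\varepsilon=1$. For $r\ge1$, the costs of Theorem 7 have the profile

$$h(r)=\big(1+(1-p)\log r\big)^{1/(1-p)}.$$

Theorems 4 and 7 give three regimes, where $R$ bounds the distance to the minimizer.

| Exponent | Growth of $h$ | Settling time |
|---|---|---|
| $p>1/3$ | $(\log r)^\alpha$ with $\alpha>3/2$ | of order $\sigma^2/(3p-1)$, uniformly in $R$ |
| $p=1/3$ | $(\log r)^{3/2}$ | at least of order $\sigma^2\log\log R$ |
| $p<1/3$ | $(\log r)^\alpha$ with $1\le\alpha<3/2$ | at least of order $\sigma^2(\log R)^{3-2\alpha}$ |

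For $p>1/3$, $s(j)^2$ grows like $j^{2p/(1-p)}$, so the supremum in (8) is finite. The controller of Corollary 6 thus converges in fixed time on all these classes without being told $p$.

The case $p=0$ describes source seeking with a power-law signal that is measured in decibels, with white noise on the decibel reading. For such a sensor, no controller has a settling time that is uniform in the initial distance.

## 5. Conclusions

For static quasiconvex costs satisfying Assumption 1, and with unrestricted probing, global fixed-time extremum seeking in white noise is possible exactly when $\int_1^\infty g^{-3}$ converges. The integral $\sigma^2I_g(\varepsilon)$ gives the optimal settling time up to a factor polynomial in $n$ and $\log(1/\delta)$. For convex costs, a deadline independent of the initial condition and the Hessian is compatible with the optimal order $\sigma/\sqrt T$ of cost accuracy. Large transient probes are then unavoidable, and accuracy in distance must depend on the curvature. The correct power of $n$ remains open, as does the question of whether a smooth finite-dimensional controller with sinusoidal dithers can attain the same bound.

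## References

Abdel Aal, O.F., Chen, J., Viola, J., and Chen, Y. (2026). Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs. arXiv:2610.17484.

Abdelgalil, M. and Poveda, J.I. (2024). Initialization-free Lie-bracket extremum seeking in $\mathbb R^n$. arXiv:2401.11319.

Agarwal, A., Foster, D.P., Hsu, D., Kakade, S.M., and Rakhlin, A. (2013). Stochastic convex optimization with bandit feedback. *SIAM J. Optim.*, 23, 213–240.

Aldana-López, R., Seeber, R., Haimovich, H., and Gómez-Gutiérrez, D. (2023). On inherent limitations in robustness and performance for a class of prescribed-time algorithms. *Automatica*, 158, 111284.

Bachoc, F., Cesari, T., Colomboni, R., and Paudice, A. (2022). A near-optimal algorithm for univariate zeroth-order budget convex optimization. arXiv:2208.06720.

Burnashev, M.V. and Zigangirov, K.Sh. (1974). An interval estimation problem for controlled observations. *Probl. Inf. Transm.*, 10, 223–231.

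Carpentier, A. (2024). A simple and improved algorithm for noisy, convex, zeroth-order optimisation. arXiv:2406.18672.

Carpentier, A., Rouyer, C., Tsybakov, A., and Akhavan, A. (2026). Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. arXiv:2607.12938.

Fokkema, H., van der Hoeven, D., Lattimore, T., and Mayo, J.J. (2024). Online Newton method for bandit convex optimisation. arXiv:2406.06506.

Garg, K. and Panagou, D. (2021). Fixed-time stable gradient flows: Applications to continuous-time optimization. *IEEE Trans. Autom. Control*, 66, 2002–2015.

Ghaffari, A., Krstić, M., and Nešić, D. (2012). Multivariable Newton-based extremum seeking. *Automatica*, 48, 1759–1767.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10, 1257–1261.

Herbster, M. and Warmuth, M.K. (1998). Tracking the best expert. *Machine Learning*, 32, 151–178.

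Kannan, R., Lovász, L., and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 13, 541–559.

Levin, A.Yu. (1965). On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*, 6, 286–290.

Liptser, R.S. and Shiryaev, A.N. (2001). *Statistics of Random Processes I*, 2nd ed. Springer.

Nemirovski, A.S. and Yudin, D.B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Newman, D.J. (1965). Location of the maximum on unimodal surfaces. *J. ACM*, 12, 395–398.

Polyakov, A. (2012). Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Trans. Autom. Control*, 57, 2106–2110.

Poveda, J.I. and Krstić, M. (2020). Fixed-time Newton-like extremum seeking. arXiv:2012.13015.

Poveda, J.I. and Krstić, M. (2021). Nonsmooth extremum seeking control with user-prescribed fixed-time convergence. *IEEE Trans. Autom. Control*, 66, 6156–6163.

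Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *Proc. Conference on Learning Theory*, 3–24.

Teel, A.R. and Popović, D. (2001). Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming. *Proc. American Control Conference*, 2394–2399.

Yilmaz, C.T., Diagne, M., and Krstić, M. (2024). Exponential and prescribed-time extremum seeking with unbiased convergence. arXiv:2401.00300.
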